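# Selfish Learning of Stochastic Bandits over a Social Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a social network play a common multi-armed bandit, and each observes the actions and rewards of her neighbours. We ask how little regret the network can incur when every agent is forward-looking and cares only about her own reward. To first order, selfishness need not cost anything, even with no messages, no payments and no way to hide an observation. For every connected network and every prior, we construct an approximate equilibrium that approximately matches the best centralised learner. Both errors are $O(r^{2/3}\ln^{1/3}n+\ln n)$, where $n$ is the horizon and $r$ is the centralised regret per agent. When the means are $O(n^{-1/2})$ apart, which is the regime of largest regret, the errors fall to $O(\sqrt{\ln n})$ and the guarantee holds after every history. Our main result is exact. In this regime, if the network has no cut vertex, agents may abstain, and the prior has a density bounded above and below, then some exact Bayes–Nash equilibrium has $1+o(1)$ times the centralised regret. The worst equilibrium is asymptotically no better than isolation.

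## I. Introduction

We study the collaborative bandit model of Kolla, Jagannathan and Gopalan [1]. In each round, every node of a graph pulls an arm of the same stochastic bandit, and her neighbours see the arm and the reward. Drivers who share travel times with friends are an example. They benefit from one another's experiments, but each would prefer that somebody else try the unfamiliar road.

The main finding of [1] is that *non-altruistic and individually consistent* policies can have large network regret. The remedy offered there, Follow Your Leader, asks agents to repeat the choices of a hub, including its experiments. A selfish follower would decline: an agent who merely watches a UCB learner can have bounded regret [2].

Non-altruism in [1] is a restriction on behaviour, and is not derived from optimisation. This leaves the underlying question open. If each agent really minimises her own regret, knowing that the others react to her, must the network learn inefficiently? An efficient equilibrium has three difficulties to overcome. Agents must explore more than they would alone. They must carry information truthfully across the network, using only costly actions. Finally, cooperation must not unravel backwards from the moment when learning ends.

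### A. Our Contributions

First, we introduce the Follow Your Defector (FYD) policy. It runs any single-agent algorithm on any connected network and divides the regret equally. Whatever one agent does, every other agent's regret exceeds hers by at most $2(m-1)$ on every sample path, where $m$ is the number of agents. This gives efficient approximate equilibria for all priors.

Second, when the means are $O(n^{-1/2})$ apart, we give a forgiving version of FYD. After any history, no agent can gain more than $O(\sqrt{\ln n})$ by deviating, while regret is typically of order $\sqrt n$.

Third, we remove the approximation from the incentives. Under the assumptions in the abstract, we prove that the price of stability of exact equilibria tends to one, and we determine the asymptotic price of anarchy. The key lemma says that watching a neighbour is worth $\Omega(\sqrt n)$, however she chooses among the unknown arms. This is what stops the unravelling.

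### B. Related Work

Obedient agents who exchange messages can attain centralised regret rates on connected graphs [3], [4]. Celis and Salehi [5] ask about the equilibrium regret of a network. Barnea, Schlisselberg and Mansour [6] prove regret bounds for a group of strategic agents who collaborate on one bandit. Boursier and Perchet [7] combine signalling through actions with punishments to obtain approximate equilibria in bandits with collisions.

In economics, the Markov equilibria of strategic experimentation suffer from free riding [8], [9]. The closest result to ours is due to Hörner, Klein and Rady [10]. They show that non-Markov equilibria can be asymptotically efficient when payoffs have a diffusion component. They treat one safe arm and one two-state risky arm, with everything publicly observed. Their equilibria are perfect, which our exact equilibria are not. Board and Meyer-ter-Vehn [11] study networks in which one success reveals the state. We know of no earlier efficiency theorem for forward-looking agents with several unknown arms who see only their neighbours in a general graph.

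We borrow several ideas. Matching another player's contribution goes back to Guttman [12], and imitation is known to be hard to beat [13]. Renault and Tomala [14] identified the role of cut vertices in repeated games with local monitoring. Benoît and Krishna [15] supported cooperation in finitely repeated games by a final phase worth more than the minimax payoff. Simulating a bandit algorithm from queues of samples follows [16].

*Organization.* Section II gives the model, and Section III analyses FYD. Section IV treats incentives after arbitrary histories, Section V treats exact equilibria, and Section VI concludes. The appendices contain the longer proofs.

## II. System Model

Let $G=(V,E)$ be a connected graph with $m\ge2$ agents. There are $K\ge2$ Bernoulli arms with means $\mu=(\mu_1,\dots,\mu_K)$ and gaps $\Delta_i=\max_j\mu_j-\mu_i$. The horizon is $n\ge3$. In round $t$, every agent $v$ pulls an arm $a^v(t)$ and receives an independent reward. She then observes the actions and rewards of herself and her neighbours, and nothing else. Her regret is
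$$R^v=\sum_{t=1}^n\Delta_{a^v(t)}.$$

The vector $\mu$ is drawn from a prior $\pi$. The graph, prior and horizon are common knowledge. A *profile* assigns a possibly randomised policy to each agent.

**Definition 1** [Equilibrium]. A profile is an *$\varepsilon$-equilibrium* if no agent $v$ can lower $\mathbb E[R^v]$ by more than $\varepsilon$ by changing her own policy. It is an *exact equilibrium* if $\varepsilon=0$.

Let $B(q,k)$ be the least Bayes regret of a single learner with prior $q$ and $k$ pulls. Our benchmarks are
$$r=\frac{B(\pi,mn)}{m},\qquad r_1=B(\pi,n).$$
A learner with $mn$ pulls can simulate the whole network. Hence every profile satisfies
$$\sum_{v\in V}\mathbb E[R^v]\ge mr. \tag{1}$$
An agent can ignore her neighbours, so every exact equilibrium has $\mathbb E[R^v]\le r_1$. The minimax regret for $k$ pulls is $O(\sqrt{Kk})$ [17], so $r=O(\sqrt{Kn/m})$ with a universal constant.

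**Definition 2** [Prices of stability and anarchy]. These are the smallest and the largest value of $\sum_v\mathbb E[R^v]/(mr)$ over exact equilibria.

## III. The Follow Your Defector (FYD) Policy

Agents signal through the order of their pulls. Fix a spanning tree of $G$, and let $i^+$ be the arm after $i$ in cyclic order. An *$(i,\ell)$-slot* consists of $\ell$ rounds in which each agent pulls $i^+$ once and $i$ otherwise. The position of $i^+$ encodes a digit in $\{0,\dots,\ell-1\}$. All digits cost the same.

An agent $z$ *announces* a digit in $m-1$ slots. In slot $k$, the agents at tree distance $k-1$ from $z$ send the digit, and everybody else sends $0$. Each agent at distance $k$ reads the digit from her tree neighbour in the direction of $z$.

**Algorithm 1: FYD**

*Input:* a single-agent algorithm $\mathcal A$ for $mn$ pulls, a number $\eta\in(0,1]$, and a common seed for all random choices.

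*Initialization:* each agent keeps a copy of $\mathcal A$. For each arm $i$ she keeps an empty queue and a counter $N_i=0$.

*Loop:*

1. Serve the requests of $\mathcal A$ from the queues until it requests an arm $i$ whose queue is empty. Put $b=1+\lfloor\eta N_i\rfloor$, and add $b$ to $N_i$.
2. Pull $i$ for $b$ *work rounds*.
3. Each agent in turn announces her number of successes in Step 2 as two digits, using $(i,\lceil\sqrt{b+1}\rceil)$-slots. Values above $b$ are read as $b$.
4. Append to queue $i$ a uniformly random binary string of length $mb$ with the announced total number of ones.

*Defection rule:* a tree neighbour *defects* when her actions no longer fit the current work round or slot, whatever digit she might be sending. At the first defection, leave the loop. In every later round, pull the arm that this neighbour pulled in the previous round. Break ties between defectors arbitrarily.

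**Theorem 1.** *Let $R_{\mathcal A}(\mu)$ be the expected regret of $\mathcal A$ over $mn$ pulls.*

*(i) If all agents follow FYD, then for every $\mu$ and $v$,*
$$\mathbb E_\mu[R^v]\le(1+3\eta)\frac{R_{\mathcal A}(\mu)}{m}+\frac{26Km^4\ln n}{\eta^2}.$$

*(ii) If $v$ acts arbitrarily and all others follow FYD, then $R^u\le R^v+2(m-1)$ for every $u$, on every sample path.*

*Proof:* See Appendix A.

Part (ii) makes the interests of the agents nearly identical. A deviator can gain appreciably only by improving the performance of the whole network. In particular, nobody has to check that announcements are true.

**Corollary 1.** *Put $D=Km^4\ln n$ and $\varepsilon=30(r^{2/3}D^{1/3}+D)$. For every connected $G$ and every prior, there is a deterministic $\varepsilon$-equilibrium with $\mathbb E[R^v]\le r+\varepsilon$ for all $v$.*

*Proof:* Take a Bayes-optimal $\mathcal A$ and $\eta=\min\{1,(D/r)^{1/3}\}$. Fix a seed for which the network's Bayes regret is at most its average over seeds. When all agents comply, their regrets differ by at most one. Part (i) therefore gives
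$$\mathbb E[R^v]\le r+29(r^{2/3}D^{1/3}+D)+1.$$
By part (ii) and (1), every deviation has $\mathbb E[R^v]\ge r-2(m-1)$. Finally, $2m\le D$. ∎

For fixed $m$ and $K$, we have $\varepsilon=o(r)$ whenever $r/\ln n\to\infty$. This includes the smooth priors for which $r$ has order $\ln^2n$ [18]. There is no conflict with the lower bounds of [1], because an agent who copies a defector is not individually consistent.

## IV. Incentives after every history

From now on we consider *weak signals* [19]:
$$\mu_i=\frac12+\frac{\theta_i}{\sqrt n},\qquad \theta\in[-M,M]^K.$$
Here $G$, $K$, $M$ and the law of $\theta$ are fixed, and $n$ is large. Worst-case regret occurs at this scale, and efficiency requires the agents to pool their samples.

FYD punishes for ever, which may be very costly to the punishers. With weak signals, short punishments suffice.

**Theorem 2.** *For every connected $G$ and every law of $\theta$, there is a deterministic profile with the following properties.*

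*(i) Every agent has $\mathbb E[R^v]\le r+O(\sqrt{\ln n})$.*

*(ii) After any history, no agent can lower her expected future regret by more than $O(\sqrt{\ln n})$ by deviating. This holds even if the history contains earlier deviations and is disclosed to her in full.*

*The constants depend only on $m$, $K$ and $M$.*

*Proof:* See Appendix B.

Part (ii) holds whatever an agent believes about the part of the history that she has not seen. It is a belief-free form of contemporaneous perfect $\varepsilon$-equilibrium [20].

## V. Exact equilibria

Approximate equilibria can be very different from exact ones, as in the finitely repeated prisoner's dilemma. In our game, too, exact efficiency requires an assumption.

For example, let one arm have known mean $1/2$. Let the other have mean $1$ with probability $1/(2n)$, and mean $0$ otherwise. A first explorer gains at most $(n+1)/(4n)-1/2<0$ over playing the known arm for ever. So nobody explores in any exact equilibrium, and the network regret is $m/4$. One exploratory pull would give centralised regret at most $1/2$.

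We make the following assumptions.

- **[A1]** The graph $G$ remains connected after any one vertex is deleted.
- **[A2]** Agents may *abstain*: there is an additional arm $0$, known to pay nothing.
- **[A3]** The vector $\theta$ has a density on $[-M,M]^K$ that lies between two positive constants.

Cycles, two-dimensional grids and complete graphs satisfy [A1]. The arms may be correlated under [A3].

**Theorem 3.** *Assume weak signals and [A1]–[A3]. For every $\varepsilon>0$ and all sufficiently large $n$:*

*(i) there is an exact equilibrium with $\mathbb E[R^v]\le r+\varepsilon\sqrt n$ for every $v$;*

*(ii) there is an exact equilibrium with $\mathbb E[R^v]\ge r_1-\varepsilon\sqrt n$ for every $v$.*

*Consequently, the price of stability tends to $1$, and the price of anarchy is $(1+o(1))\,r_1/r$. Moreover, $r_1/r\ge c\sqrt m$ for a constant $c>0$ that does not depend on $G$.*

*Proof:* See Appendices C and D.

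*Proof sketch:* The agents publish their data frequently and follow a common plan. They are released from the plan shortly before the horizon, or as soon as the pooled data become extreme. After release they play an arbitrary equilibrium of the remaining game without abstention. A departure from the plan starts a wave of abstention that isolates the deviator. At every stage the plan is almost as good as isolation, or better. At release the posterior is still diffuse, so having a neighbour to watch is worth $\Omega(\sqrt n)$. This outweighs every temptation, including those at very unlikely private histories.

## VI. Concluding Remarks

Self-interest and local observation do not force a social network to learn inefficiently. Under [A1]–[A3], the best equilibrium matches a centralised learner, including the leading constant, and the worst matches isolation. Neither extreme depends on the graph beyond its size.

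Our exact theorem is narrower than the approximate ones. It excludes stars, where the hub can misreport one leaf to all the others. It also uses threats that need not be optimal to carry out. We do not know whether efficiency is attainable in exact equilibrium with cut vertices, without abstention, or under sequential rationality. We have also not optimised the dependence of the error terms on $m$.

## References

[1] R. K. Kolla, K. Jagannathan and A. Gopalan, "Collaborative learning of stochastic bandits over a social network," arXiv:1602.08886.

[2] C. Jung, S. Kannan and N. Lutz, "Quantifying the burden of exploration and the unfairness of free riding," arXiv:1810.08743.

[3] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra and A. Russo, "Optimal algorithms for multiplayer multi-armed bandits," *AISTATS*, 2020.

[4] I. Barnea, T. Lancewicki and Y. Mansour, "Individual regret in cooperative stochastic multi-armed bandits," arXiv:2411.06501.

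[5] L. E. Celis and F. Salehi, "Lean from thy neighbor: Stochastic & adversarial bandits in a network," arXiv:1704.04470.

[6] I. Barnea, O. Schlisselberg and Y. Mansour, "Collaborating in multi-armed bandits with strategic agents," arXiv:2605.13145.

[7] E. Boursier and V. Perchet, "Selfish robustness and equilibria in multi-player bandits," *COLT*, 2020.

[8] P. Bolton and C. Harris, "Strategic experimentation," *Econometrica*, 1999.

[9] G. Keller, S. Rady and M. Cripps, "Strategic experimentation with exponential bandits," *Econometrica*, 2005.

[10] J. Hörner, N. Klein and S. Rady, "Overcoming free-riding in bandit games," arXiv:1910.08953.

[11] S. Board and M. Meyer-ter-Vehn, "Experimentation in networks," *American Economic Review*, 2024.

[12] J. M. Guttman, "Understanding collective action: Matching behavior," *American Economic Review*, 1978.

[13] P. Duersch, J. Oechssler and B. C. Schipper, "Unbeatable imitation," *Games and Economic Behavior*, 2012.

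[14] J. Renault and T. Tomala, "Repeated proximity games," *International Journal of Game Theory*, 1998.

[15] J.-P. Benoît and V. Krishna, "Nash equilibria of finitely repeated games," *International Journal of Game Theory*, 1987.

[16] P. Joulani, A. György and C. Szepesvári, "Online learning under delayed feedback," *ICML*, 2013.

[17] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

[18] T. L. Lai, "Adaptive treatment allocation and the multi-armed bandit problem," *Annals of Statistics*, 1987.

[19] X. Kuang and S. Wager, "Weak signal asymptotics for sequentially randomized experiments," *Management Science*, 2024.

[20] G. J. Mailath, A. Postlewaite and L. Samuelson, "Contemporaneous perfect epsilon-equilibria," *Games and Economic Behavior*, 2005.

## Appendix A

*Proof of Theorem 1(i).* Given their sum, i.i.d. Bernoulli rewards are in uniformly random order. Hence the queues supply independent i.i.d. samples of the arms. Complete the simulated run of $\mathcal A$ to $mn$ pulls, and let $mt_i$ be its number of pulls of arm $i$. Then $\mathbb E_\mu\sum_i\Delta_it_i=R_{\mathcal A}(\mu)/m$.

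An iteration on arm $i$ starts only after all $mN_i$ earlier samples have been consumed, so $N_i\le t_i$ at that moment. The sum $W_i$ of the values of $b$ over all iterations started on $i$ therefore satisfies
$$W_i\le(1+\eta)t_i+1.$$
Since $b\ge(1+\eta N_i)/2$, each iteration multiplies $1+\eta N_i$ by at least $1+\eta/2$. Thus at most $J=4\eta^{-1}\ln n$ iterations start on each arm.

An iteration has at most $2m^2$ slots. Each has length at most $2\sqrt b$ and regret at most $1+2\Delta_i\sqrt b$. By Cauchy–Schwarz,
$$R^v\le\sum_i\left(\Delta_iW_i+2m^2J+4m^2\Delta_i\sqrt{JW_i}\right).$$
Using $4m^2\sqrt{JW_i}\le\eta W_i+4m^4J/\eta$, we obtain
$$R^v\le(1+\eta)^2\sum_i\Delta_it_i+2K+\frac{6Km^4J}{\eta}.$$
Taking expectations proves (i). ∎

*Proof of Theorem 1(ii).* Root the spanning tree at $v$. Consider two tree neighbours, neither of them $v$, who are both still in the loop. For every announced digit, one of them reads it from the other. They therefore hold the same digits and have the same schedule, so neither sees the other defect.

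We claim that no agent $u\ne v$ in the loop ever sees a child defect. Otherwise, take the first round in which this happens, and call the child $y$. Until then, $y$ has seen no child defect. She has not seen $u$ defect either, since $u$ is still in the loop. Hence $y$ is still in the loop, a contradiction.

Now let $p$ be the parent of $u$, and suppose that $u$ sees $p$ defect in round $T$. Before round $T$, their actions fit the same schedule. Their pulls can thus be matched arm for arm, with at most one exception due to an unfinished slot. The pulls of $u$ in rounds $T+1,\dots,n$ are those of $p$ in rounds $T,\dots,n-1$. At most two pulls of $u$ are unmatched, so $R^u\le R^p+2$. The same bound holds if $p$ never defects. Summing along the path from $u$ to $v$ proves (ii). ∎

## Appendix B

Put $\delta=2M/\sqrt n$. With weak signals, a pull of any of the arms $1,\dots,K$ has regret at most $\delta$.

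A *frame* consists of $d$ announcement rounds followed by $b$ work rounds, in which all agents pull one common arm. Each agent announces, in binary and using $(1,2)$-slots, her numbers of pulls and successes on each arm up to the start of the frame. We can take $d=O(\ln n)$.

The *state* $s$ at the start of a frame consists of the elapsed time $t$ and the pooled counts. It determines the posterior $\pi_s$ given the entire history. All agents pull each arm equally often in a frame, whatever digits they send.

Fix a set of *terminal* states that includes all states with $t>n-b-d$. Consider a planner who chooses the work arm of each frame. She pays the regret of one agent until she reaches a terminal state $s$, and then pays $B(\pi_s,n-t)$. This is a finite Markov decision problem. Let $C(s)$ be its optimal cost, and call a fixed deterministic optimal rule *the plan*. Let $\tau$ denote the terminal time.

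**Lemma 1.** *Put $e=\delta(nd/b+Kb)$. For every state $s$,*

*(a) $C(s)\le B(\pi_s,n-t)+e$;*

*(b) $C(s)\le B(\pi_s,m(n-t))/m+e+\delta\sup\mathbb E[n-\tau]$, where the supremum is over the planner's rules.*

*Proof:* Costs and transitions depend on the history only through the state. So $C(s)$ is at most the cost of any rule, even one that uses individual rewards.

For (b), simulate an optimal learner with $m(n-t)$ pulls from queues. When it requests an arm whose queue is empty, choose that work arm and enqueue all $mb$ work rewards. The consumed samples form an initial segment of the learner's run. At most $Kmb$ samples are unconsumed, and each agent has at most $nd/b$ announcement rounds. The terminal cost is at most $\delta(n-\tau)$.

For (a), simulate an optimal learner with $n-t$ pulls, and enqueue the $b$ work rewards of one agent only. The terminal cost is at most the expected cost of continuing this simulation alone until round $n$. Again the consumed samples form an initial segment of the run, and at most $Kb$ are unconsumed. ∎

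*Proof of Theorem 2.* Take $b=\lceil\sqrt{n\ln n}\rceil$, and let the terminal states be those with $t>n-b-d$. Then $e$ and $\delta(b+d)$ are $O(\sqrt{\ln n})$.

In every frame, regardless of the past, each agent announces her true counts and relays the digits she reads. A malformed slot is read as $0$. She then pulls the arm that the plan prescribes for the announced state, or arm $1$ if that state is impossible. If a tree neighbour pulls a different arm in a work round, she copies the first such neighbour, one round late, for the rest of the frame. After the last frame she pulls arm $1$.

Fix a history $h$ of length $t_h$, with posterior $\pi_h$, and put
$$\rho=B(\pi_h,m(n-t_h))/m.$$
If all agents comply after $h$, then they execute the plan from the next frame on. Extra data and a shorter horizon cannot increase the expected value of $B$. By Lemma 1(b), each agent's expected future regret is at most $\rho+O(\sqrt{\ln n})$. The empty history gives (i).

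Suppose that only $v$ deviates after $h$. Root the tree at $v$, and apply the proof of Theorem 1(ii) within each later frame. All but $d+2$ of an agent's pulls in that frame can be matched with her parent's. Hence every agent's future regret exceeds that of $v$ by at most
$$m\delta\big((d+2)n/b+2(b+d)\big)=O(\sqrt{\ln n}).$$
As in (1), the network's expected future regret is at least $m\rho$. So that of $v$ is at least $\rho-O(\sqrt{\ln n})$, which proves (ii). ∎

## Appendix C

Call a law on $[-M,M]^K$ *$\Lambda$-diffuse* if it has a density between $1/\Lambda$ and $\Lambda$. For a collection of samples, let $Z_i$ be the number of successes minus the number of failures on arm $i$, divided by $\sqrt n$.

**Lemma 2.** *Suppose that at most $mn$ samples are collected adaptively, and let $L>2mM$.*

*(a) The probability that $\max_i|Z_i|$ ever exceeds $L$ is at most $Km/(L-2mM)^2$.*

*(b) If the prior is $\Lambda$-diffuse and $\max_i|Z_i|\le L$, then the posterior is $\Lambda'$-diffuse, where $\Lambda'$ depends only on $\Lambda,L,m,K,M$.*

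*Proof:* Given $\theta$, the process $Z_i$ is a martingale of variance at most $m$ plus a drift of absolute value at most $2mM$. Kolmogorov's maximal inequality gives (a). Since $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$, the log-likelihood ratio of $\theta$ against $0$ is within $4mM^2$ of $2\sum_i\theta_iZ_i$. This gives (b). ∎

We also use a standard consequence of Pinsker's inequality. Suppose two adaptive experiments use the same policies and draw at most $k$ Bernoulli rewards. Suppose corresponding success probabilities lie in $[1/4,3/4]$ and differ by at most $x$. Each reward contributes at most $16x^2/3$ to the relative entropy, so
$$\text{the total variation distance between the experiments is at most }2x\sqrt k. \tag{2}$$

**Lemma 3** [Value of a neighbour]. *For all $\Lambda$ and $\zeta\in(0,1)$ there is $\kappa>0$ such that the following holds for large $n$. Let $\theta$ have a $\Lambda$-diffuse law $q$, and let $k\in[\zeta n/2,n]$ rounds remain. Fix any policies for the agents other than $v$ that never abstain. They may depend on correlated initial signals that are independent of $\theta$. Then $v$ has a policy that never abstains and has Bayes regret at most $B(q,k)-\kappa\sqrt n$.*

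*Proof:* We will choose $\beta,\gamma\in(0,\zeta/8)$, in that order. Agent $v$ runs an optimal single-agent policy, ignoring her neighbours, until $\lceil\gamma n\rceil$ rounds remain. Let $\mathcal D$ be her own data at that time. Let $q_{\mathcal D}$ be the posterior given $\mathcal D$, and let $g$ be an arm with the largest mean under it.

*Step 1: playing $g$ to the end costs little.* Suppose she continued the optimal policy. By (2), given $\mathcal D$, the laws of her remaining actions under $\theta$ and under $0$ are within $3M\sqrt\gamma$ in total variation. Hence, in each remaining round,
$$\mathbb E[\theta_{a^v(t)}\mid\mathcal D]\le\mathbb E[\theta_g\mid\mathcal D]+6M^2\sqrt\gamma. \tag{3}$$

*Step 2: strong evidence on any arm can overturn $g$.* By Lemma 2, with probability at least $1/2$ the law $q_{\mathcal D}$ is $\Lambda'$-diffuse, where $\Lambda'$ does not depend on $\beta$ or $\gamma$. Fix such a $\mathcal D$.

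Fix a neighbour $u$, and consider the first $w=\lfloor\beta n\rfloor$ rounds. Let $i_t$ be her arm in round $t$, and let $Y_t=\pm1$ indicate success or failure. Let $f_i$ be the fraction of these rounds that she spends on arm $i$. Choose $j\ne g$, as a function of $f$, so that $\max(f_j,f_g)\ge1/K$. Put $\sigma_g=-1$, and $\sigma_i=1$ for $i\ne g$. Define
$$H=\frac{2K\Lambda'^2}{M},\qquad F_f(\theta)=\exp\Big(H\sum_i f_i\sigma_i\theta_i\Big).$$
We claim that, for every $f$,
$$\int(\theta_j-\theta_g)F_f(\theta)\,q_{\mathcal D}(\theta)\,d\theta\ \ge\ c_1:=\frac{(2M)^KM}{2\Lambda'}. \tag{4}$$

To see this, let $x_i=M-\sigma_i\theta_i\in[0,2M]$. Under the probability density proportional to $F_f$, the variable $x_i$ has density proportional to $e^{-Hf_ix}$. Its mean is therefore at most $\min\{M,1/(Hf_i)\}$. Write $\{j,g\}=\{i',i''\}$ with $f_{i'}\ge1/K$. Then
$$\theta_j-\theta_g=(2M-x_{i''})-x_{i'}.$$
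Use $q_{\mathcal D}\ge1/\Lambda'$ on the first term and $q_{\mathcal D}\le\Lambda'$ on the second. The integral in (4) is at least
$$\Big(\frac M{\Lambda'}-\frac{\Lambda'K}{H}\Big)\int F_f(\theta)\,d\theta.$$
Jensen's inequality gives $\int F_f\ge(2M)^K$, and (4) follows.

*Step 3: the neighbour cannot avoid producing such evidence.* Let $P_\theta$ be the law of the first $w$ rounds given $(\theta,\mathcal D)$. Since $v$ ignores the other agents, their rewards have the usual conditional laws under $P_\theta$. Put $\lambda=H/(2\beta)$, and define
$$\phi=\prod_{t\le w}\Big(1+\frac{\lambda\sigma_{i_t}Y_t}{\sqrt n}\Big),\qquad
\psi_\theta=\prod_{t\le w}\Big(1+\frac{2\lambda\sigma_{i_t}\theta_{i_t}}{n}\Big).$$
For large $n$ all factors are positive. Each factor of $\psi_\theta$ is the conditional mean of the corresponding factor of $\phi$. Hence $d\widetilde P_\theta=(\phi/\psi_\theta)\,dP_\theta$ is a probability law.

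This change of measure affects only the rewards of $u$. Her success probability in round $t$ becomes
$$\frac12+\frac{\theta_{i_t}+\lambda\sigma_{i_t}/2}{\sqrt n}+O(1/n).$$
For large $n$, success probabilities under $\widetilde P_\theta$ and $\widetilde P_0$ thus differ by at most $2M/\sqrt n$. By (2), these laws are within $4M\sqrt{m\beta}$ in total variation. Also, $\psi_\theta=(1+o(1))F_f(\theta)$ uniformly. Therefore
$$\begin{aligned}
\mathbb E[(\theta_j-\theta_g)\phi\mid\mathcal D]
&=\int\widetilde{\mathbb E}_\theta[(\theta_j-\theta_g)\psi_\theta]\,q_{\mathcal D}(\theta)\,d\theta\\
&\ge\widetilde{\mathbb E}_0\int(\theta_j-\theta_g)F_f(\theta)\,q_{\mathcal D}(\theta)\,d\theta-16M^2e^{HM}\sqrt{m\beta}-o(1).
\end{aligned}$$
The constant $H$ does not depend on $\beta$. By (4), we can fix $\beta$ so small that the last expression is at least $c_1/2$ for large $n$.

*Step 4: the gain.* Let $\Gamma\in[0,2M]$ be the positive part of the conditional mean of $\theta_j-\theta_g$, given $\mathcal D$ and $(i_t,Y_t)_{t\le w}$. The weight $\phi$ is a positive function of these observations, so $\mathbb E[\Gamma\phi\mid\mathcal D]\ge c_1/2$. Taking conditional means factor by factor gives
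$$\mathbb E[\phi^2\mid\mathcal D]\le c_2:=e^{\beta(\lambda^2+4\lambda M)}.$$
By Cauchy–Schwarz and $\Gamma^2\le2M\Gamma$, we get $\mathbb E[\Gamma\mid\mathcal D]\ge c_1^2/(8Mc_2)$. Set $\Gamma=0$ when $q_{\mathcal D}$ is not $\Lambda'$-diffuse. Then
$$\mathbb E[\Gamma]\ge c_3:=\frac{c_1^2}{16Mc_2},$$
and $c_3$ does not depend on $\gamma$.

In the last $\lceil\gamma n\rceil$ rounds, let $v$ pull $j$ if $\Gamma>0$, and $g$ otherwise. By (3), she gains at least $(c_3-6M^2\sqrt\gamma)/\sqrt n$ per round over the optimal single-agent policy. Choose $\gamma$ with $6M^2\sqrt\gamma\le c_3/2$, and put $\kappa=\gamma c_3/2$. ∎

## Appendix D

*Proof of Theorem 3(i).* Use the frames of Appendix B with $b=\lceil n^{1/4}\rceil$, so that $e=o(\sqrt n)$. All error terms below are uniform over histories and policies.

An optimal single learner never abstains. For $k,k'\le n$ we therefore have
$$|B(q,k)-B(q',k')|\le\delta|k-k'|+\delta n\|q-q'\|_{\rm TV}.$$
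Any $O(n^{1/4})$ rewards change a posterior density by a factor $1+o(1)$. This proves the following fact.

**(F)** *Adding any $O(n^{1/4})$ rewards, and changing the remaining time by $O(n^{1/4})$, changes $B$ by $o(\sqrt n)$.*

Declare a state terminal if $t\ge(1-\zeta)n$ or if the pooled data have $\max_i|Z_i|>L$. By Lemmas 1(b) and 2(a), we can fix $\zeta$ small and $L$ large so that, for large $n$, the initial state $s_0$ satisfies
$$C(s_0)\le r+\varepsilon\sqrt n/2. \tag{5}$$

The *protocol* consists of announcing truthfully and following the plan. At a terminal state $s_\tau$, the agents make one last announcement, so that all of them learn $s_\tau$. They are then *released*.

One frame changes each $Z_i$ by $o(1)$. Every reachable terminal state therefore has $\max_i|Z_i|\le L+1$. Its posterior is $\Lambda$-diffuse for a fixed $\Lambda$, and at least $\zeta n/2$ rounds remain at release. Let $\kappa$ be the constant of Lemma 3 for these parameters.

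*The profile.* Consider the *restricted game* in which the protocol is compulsory, and released agents choose freely among arms $1,\dots,K$. After $\theta$ is integrated out, this is a finite game with perfect recall. By the theorems of Nash and Kuhn, it has an equilibrium $\Phi$ in behavioural policies.

In the real game, each agent follows the protocol and then $\Phi$, as long as her observations are possible in the restricted game under some policies. Once they are impossible, she abstains for ever. In particular, she abstains after seeing a neighbour abstain. Without deviations, play is the same as under $\Phi$.

*The value of release.* Condition on the observations of $v$ at release, which determine $s_\tau$. The only rewards not counted in $s_\tau$ are the $md$ rewards of the last announcement. Hence the joint law of $\theta$ and the full history is within a factor $1+o(1)$ of a product law with first marginal $\pi_{s_\tau}$.

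Apply Lemma 3 under this product law, with the past observations of the other agents as their initial signals. Regret in the restricted game is at most $2M\sqrt n$, so returning to the true law costs $o(\sqrt n)$. Thus $v$ has a continuation against $\Phi$ with conditional expected regret at most
$$B(\pi_{s_\tau},n-\tau)-\kappa\sqrt n+o(\sqrt n). \tag{6}$$
Her policy in $\Phi$ is a best response. By (5) and (6), it has $\mathbb E[R^v]\le r+\varepsilon\sqrt n$.

It remains to show that every deterministic deviation of $v$ can be replaced by a policy of the restricted game with no larger expected regret. Let $T$ be the first round in which she takes an action that is forbidden in the restricted game. There are two cases, and we modify her policy from round $T$ on.

*Case 1: she abstains after release.* All her neighbours abstain from round $T+1$ on, so she learns nothing more from them. She can instead run the same policy on fictitious observations in which they abstain. Whenever that policy would abstain, she pulls arm $1$ and discards the observation. This is allowed in the restricted game, and her expected reward is no smaller.

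*Case 2: she departs from the protocol.* In each round of the protocol, some neighbour knows exactly what $v$ must do. Every neighbour knows her work arm and her own counts, and knows when she must send $0$. When she relays a digit, the tree neighbour who sent it to her knows it.

Hence some neighbour abstains from round $T+1$ on. By [A1], the abstention spreads around $v$ and reaches every other agent by round $T+m$.

Let $s$ be the true state, at time $t$, at the start of the frame containing $T$. Suppose that $v$ were even told the entire history through round $T+m$. After that round she would learn only from her own pulls. By (F), her expected regret from round $T$ on is at least
$$\mathbb E[B(\pi_s,n-t)]-o(\sqrt n). \tag{7}$$
Here and in (8), expectations are conditional on her observations before round $T$.

Suppose instead that she completes the protocol and then uses the continuation in (6). If $s$ is terminal, she pays at most $\delta d$ and then the amount in (6). Otherwise, let $s'$ be the next state, at time $t'$. Given the full history at $t'$, her expected regret until $\tau$ plus the terminal cost equals $C(s')$. For every possible $s'$, Lemma 1(a) and (F) give
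$$C(s')\le B(\pi_{s'},n-t')+e\le B(\pi_s,n-t)+o(\sqrt n).$$
The rest of the current frame and the last announcement cost at most $\delta(b+2d)$. In both situations, her expected regret from round $T$ on is at most
$$\mathbb E[B(\pi_s,n-t)]-\kappa\sqrt n+o(\sqrt n). \tag{8}$$
For large $n$, (8) is smaller than (7).

Every deviation is therefore no better than some policy of the restricted game, and no such policy improves on $\Phi$. The profile is an exact equilibrium. ∎

*Proof of Theorem 3(ii).* Put $\varepsilon'=\varepsilon/(m+3)$, and let $\bar\mu=\mathbb E[\max_i\mu_i]$ be the expected regret of one abstention. Let
$$k=\Big\lfloor\frac{\max\{0,\ r_1-r-2\varepsilon'\sqrt n\}}{\bar\mu}\Big\rfloor=O(\sqrt n).$$
Begin the protocol with $k$ rounds in which everybody abstains. Then proceed as in part (i), with accuracy $\varepsilon'$. The initial rounds produce no data, so the argument above rules out profitable deviations that begin after them.

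If $k>0$, an agent who departs during the initial rounds is isolated at once. Her future regret is at least $B(\pi,n-k)\ge r_1-O(1)$. Compliance costs at most
$$k\bar\mu+r+\varepsilon'\sqrt n\le r_1-\varepsilon'\sqrt n.$$
The profile is thus an exact equilibrium.

After round $k$, each agent has expected regret at most $r+\varepsilon'\sqrt n$. By (1) for the shortened horizon, the network has at least $mr-O(1)$. So each agent has at least $r-m\varepsilon'\sqrt n$ after round $k$. Adding $k\bar\mu$ gives $\mathbb E[R^v]\ge r_1-\varepsilon\sqrt n$. ∎

*Proof of the remaining assertions.* By Lemma 2, the posterior of any learner with $mn$ pulls stays $\Lambda'$-diffuse throughout with probability at least $1/2$, for a fixed $\Lambda'$. Under such a posterior, every arm has expected regret $\Omega(1/\sqrt n)$. Hence $r=\Omega(\sqrt n)$ for fixed $m$. The two prices now follow from (i), (ii), (1) and the bound $\mathbb E[R^v]\le r_1$.

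The same argument with $m=1$ gives $r_1=\Omega(\sqrt n)$, with a constant that does not depend on $G$. Since $r=O(\sqrt{Kn/m})$, we obtain $r_1/r\ge c\sqrt m$. ∎
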